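# Sound and Complete Causal Discovery from Overlapping Interventions in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A system is seldom studied only once, and its studies rarely measure or manipulate the same variables. The COmbINE algorithm of Triantafillou and Tsamardinos finds exactly the edges and endpoints shared by all semi-Markov causal models that fit the independencies of such a collection of studies. Its guarantee, like those of its successors, rests on an exponential search. We present algorithm SPLICE, which has the same guarantee on every input and runs in time $2^{O(kd^2(k+cd))}$ times a fixed polynomial in the input size. Here $k$ is the number of variables that are manipulated or missing in some study, $d$ is the degree of the combined input skeleton, and $c$ is the size of the largest district of a fitting model. If one intervention target contains all the others, the dependence on $c$ disappears. For every fixed design without such a target, the problem is coNP-complete at bounded degree. This classifies all designs on sparse networks. We also show that neither $k$ nor $d$ can be dropped, and that the exponential dependence on $c$ is optimal under the Exponential Time Hypothesis.

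## 1. Introduction

Causal knowledge about a system accumulates over many studies. One study randomizes a variable that another only observes, and a third does not record it at all. Analyzed together, the studies can reveal relations that none of them shows alone, even between variables that were never measured jointly.

Triantafillou and Tsamardinos (2014) automated this analysis. Their algorithm, COmbINE, learns a partial ancestral graph (**PAG**) from each data set and translates the PAGs into a SAT instance. The solutions are the semi-Markov causal models (**SMCMs**) that fit every data set. Their main theorem states that, given an independence oracle, the output is sound and complete: it marks a feature as solid exactly when all fitting models have it.

This exactness has two exponential costs. The instance contains a formula for every candidate inducing or ancestral path, and even a sparse graph can have exponentially many. The instance must then be solved. COmbINE reaches large networks by limiting the path length, which makes its output an approximation.

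We show that *exact inference needs only time polynomial in the number of variables* once three quantities are bounded:

- the number $k$ of variables that are manipulated or unmeasured in at least one data set;
- the maximum degree $d$ of the union of the skeletons of the PAGs;
- the size $c$ of the largest district, that is, set of variables connected by bi-directed edges, in a fitting model.

Our algorithm, SPLICE, is sound and complete whatever these values are, and it does not need to know $c$. For fixed $k$ and $d$ it is polynomial whenever $c$ is logarithmic in the number of variables. This includes causally sufficient systems, where $c=1$, and allows linearly many confounders. The output still summarizes *all* fitting models, including those with large districts.

If one intervention target contains all the others, the same holds under arbitrary confounding. Examples are observational studies of overlapping variables, such studies together with one experiment, and single knock-outs together with their joint knock-out. Unless P = NP, no other design has this property.

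Section 2 discusses earlier work, and Section 3 collects the graphical facts we use. Section 4 develops the algorithm and proves the main result, Theorem 10. Section 5 gives the lower bounds, and Section 6 concludes. Proofs of the auxiliary statements are in Appendix A.

## 2. Related Work

One group of methods integrates observational data sets over overlapping variables (Tillman et al., 2008; Triantafillou et al., 2010; Tillman and Spirtes, 2011). Recent versions use answer set programming (Nair et al., 2024) or federated tests (Hahn et al., 2026). They obtain completeness by enumerating candidate graphs or by calling a general solver.

A second group studies interventions on a common set of variables (Hauser and Bühlmann, 2012; Kocaoglu et al., 2019; Mooij et al., 2020). For hard interventions with confounding, Zhou et al. (2025) also use invariances across data sets and prove their algorithm sound. Liu et al. (2026) give a local method for unknown targets, whose output edges may stand for inducing paths.

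Overlapping variables and interventions are handled together by COmbINE and by the logic-based methods of Hyttinen et al. (2013, 2014) and Forré and Mooij (2018). The latter also admit cycles. None of these comes with a polynomial bound on its running time.

The closest complexity results concern a single PAG. Claassen et al. (2013) learn a PAG of bounded degree with polynomially many tests. Wang and Zhou (2026) show that completing a PAG under background knowledge is NP-hard, but polynomial when the degree and the number of nodes carrying knowledge are bounded. In both cases the unknown is one ancestral graph with a known skeleton. Here, several ancestral graphs with different nodes and ancestral relations must arise from one SMCM with an unknown skeleton.

Several of our tools adapt known ideas. Lemma 2 is a form of the downward stability studied by Sadeghi (2017). The removal of double edges in Lemma 6 follows the idea of the arid projection of Shpitser et al. (2018). Lemma 7 uses the sink elimination of Dor and Tarsi (1992) and the covered edge reversals of Chickering (1995). We know of no earlier fixed-parameter algorithm for the problem solved by COmbINE.

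## 3. Mixed Causal Models

We use the standard notions of collider and $m$-separation, and assume no selection bias. Every node is its own ancestor, and a set is **ancestral** if it contains the ancestors of its members. A walk, unlike a path, may repeat nodes.

### 3.1 Semi-Markov Causal Models

An SMCM $G$ has directed and bi-directed edges and no directed cycle. A pair of nodes is in one of six **states**: it carries $\to$, $\leftarrow$ or no directed edge, and it does or does not carry $\leftrightarrow$. Nodes joined by $\leftrightarrow$ are **spouses**. A **district** is a connected component of the bi-directed edges, and the **family** of a district $D$ is $D\cup \mathrm{Pa}(D)$. The **moral graph** of an ancestral set $U$ joins two nodes when they lie in a common family of the induced subgraph $G[U]$.

**(F1)** (Richardson, 2003.) Disjoint sets $A$ and $B$ are $m$-separated by $Z$ if and only if $Z$ separates them in the moral graph of $\mathrm{An}(A\cup B\cup Z)$. Equivalently, this ancestral set contains no walk from $A$ to $B$ on which every occurrence of a node of $Z$ is a collider. If $A\cup B\cup Z$ is itself ancestral, the condition says that no family of $G[A\cup B\cup Z]$ meets both $A$ and $B$.

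A path is **inducing** with respect to a set $L$ if its non-colliders are in $L$ and each of its colliders is an ancestor of an endpoint. Following directed edges along such a path shows that all its nodes are ancestors of an endpoint. It also shows that if the path is out of an endpoint, that endpoint is an ancestor of the other.

**(F2)** (Richardson and Spirtes, 2002; stated for SMCMs by Triantafillou and Tsamardinos, 2014.) Two nodes outside $L$ are joined by an inducing path with respect to $L$ if and only if no set disjoint from $L$ $m$-separates them.

The **latent projection** removes $L$. It has $x\to y$ when $G$ has a directed path from $x$ to $y$ with interior in $L$. It has $x\leftrightarrow y$ when $G$ has a path into both $x$ and $y$, without colliders, with interior in $L$.

**(F3)** (See Richardson et al., 2023.) Latent projection preserves the $m$-separations and ancestral relations among the remaining nodes.

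### 3.2 Maximal Ancestral Graphs

Every SMCM has a maximal ancestral graph (**MAG**) with the same $m$-separations and ancestral relations. Its adjacent pairs are the pairs that cannot be $m$-separated. The PAG of a Markov equivalence class of MAGs shows their common skeleton and exactly the marks they all share.

**(F4)** (Spirtes and Richardson, 1996; Ali et al., 2009.) Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same colliders on paths that are discriminating in both. The distinguished node of an unshielded triple or discriminating path lies in every separating set of the endpoints if it is a non-collider, and in none if it is a collider.

**(F5)** (Zhang, 2008; Ali et al., 2009; Hu and Evans, 2020.) In polynomial time one can compute the MAG of an SMCM, the PAG of a MAG, and a MAG belonging to a PAG, and one can test two MAGs for Markov equivalence.

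We need two simple consequences of these facts.

**Proposition 1.**

*(a) If an inducing path with respect to $L$ is into both of its endpoints $x,y\notin L$, then adding $x\leftrightarrow y$ changes no $m$-separation among the nodes outside $L$.*

*(b) If every $m$-separation of $G$ holds in $G'$, and every pair inseparable in $G$ is inseparable in $G'$, then $G$ and $G'$ are Markov equivalent.*

**Proof.** See Appendix A. ∎

## 4. Learning causal structure from overlapping interventions in fixed-parameter time

Data set $i\in\{1,\dots,N\}$ measures the variables $O_i$ and manipulates the **target** $I_i\subseteq O_i$. Put $O=\bigcup_i O_i$, $n=|O|$ and $L_i=O\setminus O_i$. The independence model $\mathcal J_i$ of the data set is given by its PAG $\mathcal P_i$. For an SMCM $S$ over $O$, the graph $S^{I}$ results from deleting all edges with an arrowhead in $I$.

Following Triantafillou and Tsamardinos (2014), $S$ is **consistent** if, for every $i$, the $m$-separations of $S^{I_i}$ among $O_i$ are exactly $\mathcal J_i$. Under their Markov and faithfulness assumptions, with an independence oracle, the generating model is consistent. We therefore assume that a consistent SMCM exists. A path is **$i$-inducing** if it is inducing with respect to $L_i$ in $S^{I_i}$.

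The list $(L_i,I_i)_{i=1}^N$ is the **design**. It is **dominated** if one of its targets contains all the others. Let $\Gamma$ be the union of the skeletons of the PAGs. Our parameters are
$$k=\Big|\bigcup_i (L_i\cup I_i)\Big|,\qquad d=\text{maximum degree of }\Gamma,\qquad c=\min_{S\text{ consistent}}\ \max_{D\text{ district of }S}|D|.$$
In running time bounds we take $k,d\ge1$.

We determine the possible states of one pair $\{X,Y\}$ at a time. Fix the pair and let
$$K=\{X,Y\}\cup\bigcup_i(L_i\cup I_i).$$
Let $K_r$ be the set of nodes within distance $r$ of $K$ in $\Gamma$. Then $|K|=O(k)$ and $|K_2|=O(kd^2)$. Nodes outside $K$ are called **regular**.

In a consistent SMCM, *every child of a node of $K$ lies in $K_1$*. Indeed, a directed edge into a regular node survives all manipulations, and its tail is measured in some data set.

### 4.1 Conversion to a normal form

Let $\le_i$ be the reflexive and transitive closure, on $O_i$, of the relation "$\mathcal P_i$ has an edge between $x$ and $y$ with no arrowhead at $x$". If $S$ is consistent and $x\in O_i$ is an ancestor of $y\in O_i$ in $S^{I_i}$, then $x\le_i y$. A set $U\subseteq O_i$ is **closed** if $x\le_i y\in U$ implies $x\in U$.

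**Lemma 2.** *If $\langle a,b\mid Z\rangle\in\mathcal J_i$, there are sets $A\ni a$ and $B\ni b$ such that $\langle A,B\mid Z\rangle\in\mathcal J_i$ and $A\cup B\cup Z$ is closed.*

**Proof.** See Appendix A. ∎

For regular nodes, write $x\le y$ if $x\le_i y$ for all $i$. Call them **equivalent** if $x\le y\le x$. A pair of regular nodes is **common** if it is adjacent in every PAG. There is an **arc** $x\Rightarrow y$ when $\{x,y\}$ is common and $x\le y$. A common pair is **reversible**, **one-way** or **incomparable** according as it has two arcs, one arc or none.

In a consistent SMCM, every edge between regular nodes lies on a common pair, and every directed edge between them follows an arc. The next lemma gives a partial converse.

**Lemma 3.** *Let $S$ be consistent, and let $x,y$ be regular.*

*(a) If $x\Rightarrow y$ and $y$ is not an ancestor of $x$, then $S$ stays consistent when $x\to y$ is added.*

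*(b) Suppose that $S$ contains $x\to y$ and that this pair is reversible. If $a\in O_i\setminus\{x,y\}$ has an $i$-inducing path into $y$, then $a$ and $x$ are adjacent in $\mathcal P_i$.*

**Proof.** See Appendix A. ∎

By part (b), a consistent SMCM has the following property at every regular node $y$:

> **(★)** If $x\to y$ lies on a reversible pair, and a regular node $a\ne x$ has an edge into $y$, then $\{a,x\}$ is common.

Different data sets cut different edges, so one might expect arcs to close cycles through manipulated variables. This cannot happen.

**Lemma 4.** *Let $S$ be consistent. On a closed directed walk whose steps are arcs or directed edges of $S$, all regular nodes are equivalent.*

**Proof.** See Appendix A. ∎

The **boundary** $W$ is $K_2$ if the design is dominated. Otherwise it is $K_2$ together with the endpoints of all incomparable pairs.

**Definition 5 (Normal SMCM).** An SMCM over $O$ is **normal** if the following hold.

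- **(N1)** Every edge that meets $K$ has both endpoints in $K_2$.
- **(N2)** Edges between regular nodes lie on common pairs. A one-way pair carries just the directed edge along its arc. A reversible pair carries one directed edge and nothing else. An incomparable pair carries no directed edge.
- **(N3)** An incomparable pair with an endpoint outside $W$ carries a bi-directed edge.

**Lemma 6.** *For every consistent SMCM there is a consistent normal SMCM in which $\{X,Y\}$ has the same state.*

**Proof.** See Appendix A. ∎

### 4.2 Clusters and their fillings

Join two nodes if they form a reversible or incomparable pair, or if both lie in $K_2$. The connected components of this graph are the **clusters**. Let $C_0$ be the cluster containing $K_2$. In a normal SMCM, the edges between clusters are exactly the directed edges of the one-way pairs between them. All remaining choices lie inside clusters.

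A cluster can be large, but most of its choices do not matter. Call a reversible pair **free** if both its nodes are outside $W$. A **pattern** of a cluster $C$ assigns states, subject to (N1)–(N3), to all pairs in $C$ that are not free. A **filling** of $C$ is a pattern together with an orientation of the free pairs, such that $C$ has no directed cycle and (★) holds at its regular nodes. In checking (★), the one-way edges that enter $C$ are included.

**Lemma 7.**

*(a) In polynomial time one can find a filling with a given pattern, or report that none exists.*

*(b) Let $S$ be consistent and normal. Its restriction to a cluster is a filling, and replacing it by any filling with the same pattern gives a consistent normal SMCM.*

**Proof.** See Appendix A. ∎

Let $\mathcal L(C)$ contain one filling for each pattern of $C$ that has one. At most $|K||K_2|$ pairs that meet $K$ can carry edges. Every other pair on which patterns can differ is a common pair that meets $W$ and has two possible states. Hence $C$ has at most
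$$6^{|K||K_2|}\,2^{d\,|W\cap C|}\tag{1}$$
patterns. For dominated designs, $|W|=|K_2|$. For the other designs we use the following bound.

**Lemma 8.** *Every cluster $C$ satisfies $|W\cap C|\le 3c|K_2|$.*

**Proof.** See Appendix A. ∎

### 4.3 Algorithm SPLICE

An **assembly** consists of one member of $\mathcal L(C)$ for each cluster $C$, together with the one-way edges between clusters. There may be exponentially many assemblies. We show that, once the filling of $C_0$ is chosen, the other fillings can be found one step at a time.

The **layers** are the single nodes of $C_0$ and the connected components that the reversible pairs form outside $C_0$, singletons included. Each cluster is a union of layers. Assemblies with the same filling of $C_0$ have the same directed edges between distinct layers. An ordering $T_1,\dots,T_r$ of the layers is **admissible** if all these edges point forward. If such an ordering exists, all these assemblies are acyclic, and each set $V_t=T_1\cup\dots\cup T_t$ is ancestral in them. Put $V_0=\emptyset$.

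An assembly $S$ is **consistent on** $V_t$ if, for every $i$, the $m$-separations of $S^{I_i}$ among $V_t\cap O_i$ agree with $\mathcal J_i$. By (F3) and (F5), this can be tested in polynomial time.

> **Algorithm 1: SPLICE**
>
> **Input:** PAGs $\mathcal P_i$ and targets $I_i$. **Output:** a summary graph.
>
> For each pair $\{X,Y\}$:
>
> 1. Compute the clusters and the lists $\mathcal L(C)$. Set $\Sigma(X,Y)=\emptyset$.
> 2. For each $F\in\mathcal L(C_0)$:
>    - Let $S'$ be any assembly that uses $F$.
>    - Find an admissible ordering $T_1,\dots,T_r$. If there is none, abandon $F$.
>    - For $t=1,\dots,r$, let $C$ be the cluster containing $T_t$. Find a filling in $\mathcal L(C)$ that makes $S'$ consistent on $V_t$, and install it in $S'$. If $C=C_0$, try only $F$. If no filling works, abandon $F$.
>    - If $F$ was not abandoned, add its state of $\{X,Y\}$ to $\Sigma(X,Y)$.
> 3. Mark a feature of the pair (an edge, an absent edge or an endpoint) as **solid** if it holds in every state in $\Sigma(X,Y)$.

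The next lemma says that an earlier choice in another cluster never needs to be undone.

**Lemma 9.** *Let $S$ and $S'$ be assemblies with the same filling of $C_0$, and fix an admissible ordering. Suppose that $S$ is consistent and that $S'$ is consistent on $V_{t-1}$. Let $S''$ result from $S'$ by giving the cluster of $T_t$ its filling in $S$. Then $S''$ is consistent on $V_t$.*

**Proof.** See Appendix A. ∎

**Theorem 10 (Soundness, completeness and running time of SPLICE).** *For every pair, $\Sigma(X,Y)$ is exactly the set of states that the pair takes in consistent SMCMs. Moreover:*

***Soundness:*** *Every solid feature is present in all consistent SMCMs.*

***Completeness:*** *Every feature present in all consistent SMCMs is solid.*

***Running time:*** *The algorithm takes time $2^{O(kd^2(k+cd))}(nN)^{O(1)}$. If the design is dominated, it takes time $2^{O(kd^2(k+d))}(nN)^{O(1)}$, whatever the value of $c$.*

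**Proof.** A state is recorded only when an SMCM with that state has passed the test on $V_r=O$. So every recorded state occurs in a consistent SMCM.

Conversely, suppose that a state occurs in a consistent SMCM. By Lemma 6, and by Lemma 7(b) applied to each cluster in turn, it occurs in a consistent assembly $S$. Consider the iteration in which $F$ is the filling of $C_0$ in $S$.

An admissible ordering exists. Otherwise the layers form a directed cycle. Using arcs inside layers, this cycle lifts to a closed walk as in Lemma 4, so it uses no one-way edge. Every other directed edge between distinct layers lies inside $C_0$, where layers are single nodes. We would thus have a directed cycle in $S$.

By Lemma 9 and induction on $t$, some filling works at every step, whichever fillings were installed before. The state is therefore recorded. This proves the first claim, and soundness and completeness follow from Step 3.

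For each pair, the algorithm enumerates the patterns and then runs at most $n\max_C|\mathcal L(C)|^2$ polynomial-time tests. Both time bounds follow from (1), Lemma 7(a) and the bounds on $|W\cap C|$. ∎

At bounded degree, the PAGs themselves can be learned with polynomially many independence tests (Claassen et al., 2013). So for fixed $k$ and $d$, the whole analysis needs only polynomially many tests. Combining the PAGs then takes polynomial time if $c=O(\log n)$ or if the design is dominated.

## 5. Limits of efficient discovery

Let ABSENT be the following problem: given an input that has a consistent SMCM, and a pair of variables, decide whether the pair is non-adjacent in all consistent SMCMs. Every sound and complete algorithm solves this problem. When we fix a design, the sets $L_i$ and $I_i$ stay fixed while $O$ grows.

**Theorem 11.** *There is an absolute constant $d_0$ such that ABSENT is coNP-complete in each of the following settings:*

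*(a) any fixed design that is not dominated, with $d\le d_0$;*

*(b) two data sets with $L_1=I_1=\emptyset$ and $|I_2|=1$, with $d\le d_0$ and $c\le6$;*

*(c) two data sets with $L_1=I_1=\emptyset$ and $|L_2|=|I_2|=1$, with $c\le6$.*

*Under the Exponential Time Hypothesis, ABSENT cannot be solved in time $2^{o(c)}n^{O(1)}$ in setting (a), or in time $2^{o(k)}n^{O(1)}$ in setting (b).*

The three settings leave only $c$, only $k$ and only $d$ unbounded, respectively.

**Proof.** A consistent SMCM in which the pair is adjacent certifies a negative answer, by (F3) and (F5). So the problem is in coNP.

*The formula.* Given a 3-CNF formula $\varphi$, add the negation of a new variable $s$ to every clause. As in Tovey (1984), give each occurrence of a variable its own copy, using at least two copies per variable, and link the copies by a cycle of implications. The resulting formula $\psi$ has at most four literals per clause and three occurrences per variable. The all-false assignment $\alpha_0$ satisfies it. Let $x_0$ be a positive occurrence of a copy of $s$. Then $\varphi$ is satisfiable if and only if some satisfying assignment of $\psi$ makes $x_0$ true.

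*The design.* In setting (a), number the data sets so that $I_1$ is maximal under inclusion and some $v\in I_2$ lies outside $I_1$. Then $I_1\neq\emptyset$, and every $I_j$ either equals $I_1$ or misses a node of $I_1$. In settings (b) and (c), let $I_2=\{v\}$.

*The graph.* Create a node $y$, called a **site**, for each variable and each clause of $\psi$. Create a node $x$ for each literal occurrence. An occurrence has two sites: its variable and its clause. Each site $y$ gets two further nodes $a_y$ and $h_y$.

Next create nodes called **demands**. Each demand is owned by one site and lists some nodes:

- a clause site owns a demand that lists its occurrences;
- a variable site owns one demand for each pair of its occurrences with opposite signs, listing that pair;
- every site $y$ also owns a demand that lists only $a_y$.

Draw a directed edge from each demand to every node it lists. Add $h_y\to y$ and $a_y\leftrightarrow y$ for every site. For each occurrence $x$ and each of its sites $y$, add $x\to a_y$. Also add $w\to a_y$ for every demand $w$ that lists $x$ and is not owned by $y$.

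A **switch** from a set $A$ through a set $M$ consists of four directed binary trees with new inner nodes. They lead from $A$ to a root, from that root to $M$, from $M$ to a second root, and from the second root to all sites. Each tree edge is subdivided by six new nodes. Add a switch from the nodes $a_y$ through $\{v\}$. Then finish according to the setting.

- In (a), give each occurrence $x$ two new nodes $h_x\to b_x$. Join $b_x$ by bi-directed edges to $x$ and to both sites of $x$. Add a switch from the nodes $b_x$ through $I_1$. The remaining variables of the design are isolated.
- In (b), give each occurrence $x$ a new node $u_x$ that is a parent of $x$ and of both its sites. Let $L_2$ consist of these nodes.
- In (c), do the same with all the $u_x$ merged into one node.

Call this the base graph. For a satisfying assignment $\alpha$ of $\psi$, form $S_\alpha$ by adding one **optional** edge $x\leftrightarrow y$ for each occurrence $x$. Here $y$ is the clause site of $x$ if $x$ is true under $\alpha$, and its variable site otherwise. Then every demand lists a spouse of its owner. The input consists of the PAGs of $S_{\alpha_0}$ under the design. The queried pair is $x_0$ and its clause site $z_0$.

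*The parameters.* In (b) and (c), every district of $S_{\alpha_0}$ has at most six nodes. In (a) and (b), $S_{\alpha_0}$ has bounded degree. In the latent projection for any data set of these two settings, sites have no children, and the only possible bi-directed edges between non-sites are the edges $b_x\leftrightarrow x$. An inducing path in the projection therefore has at most two interior nodes. Each projected edge comes from a path of length at most two. So nodes adjacent in $\Gamma$ are within distance six in $S_{\alpha_0}$. This bounds $d$. In (a), it also shows that no variable of the design is adjacent in $\Gamma$ to a site or a demand.

*Every $S_\alpha$ is consistent.* First let $I_j\ne I_1$. In (a), every $b_x$ is then an ancestor of all sites, so $x\leftrightarrow b_x\leftrightarrow y$ is $j$-inducing for both sites $y$ of $x$. In (b) and (c), $x\leftarrow u_x\to y$ is $j$-inducing. By Proposition 1(a), the optional edges do not affect data set $j$.

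Now let $I_j=I_1$. The ancestral sets of $S_\alpha^{I_1}$ do not depend on $\alpha$. By (F1), it suffices to show that their moral graphs do not depend on it either. An ancestral set without sites contains no optional edge. An ancestral set with a site contains all demands, all occurrences and all nodes $a_y$.

Consider the districts of the manipulated base graph on such a set, and an optional edge $x\leftrightarrow y$ within the set. If the set contains $b_x$, this edge lies inside a district. Otherwise it attaches the singleton district $\{x\}$ to the district $D$ of $y$. Since $a_y\in D$, the family of $D$ already contains $x$ and all parents of $x$, except possibly demands owned by $y$. On the other hand, every demand owned by $y$ belongs to the enlarged family, because it lists a spouse of $y$. So the only effect of the optional edges on the moral graph is to add, to the family of each district, the demands owned by its sites. This does not depend on $\alpha$.

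In particular, if $\varphi$ is satisfiable, then $x_0\leftrightarrow z_0$ occurs in a consistent SMCM.

*Every consistent SMCM yields an assignment.* Let $S$ be consistent. Let $G$ and $G_0$ be the latent projections of $S^{I_1}$ and $S_{\alpha_0}^{I_1}$ onto $O_1$. Let $U$ be the set of non-sites that are ancestors of sites in $G_0$. Let $R_y$ consist of the nodes of $U$ joined to the site $y$ in $G$ by a bi-directed path with interior in $U$. Any two sites are $m$-separated by $U$ in $G_0$, hence in $G$. The sets $R_y$ are therefore disjoint.

We use a simple principle. If $h$ equals $t$ or is $m$-connected to $t$ given $\emptyset$, then $t$ is not an ancestor of any node that is $m$-separated from $h$ by $\emptyset$.

Let $w$ be a demand owned by $y$. Each node $t\in O_1\setminus(U\cup\{y\})$ is another site $z$, a descendant in $G_0$ of some $h_x$, or isolated. Take $h=h_z$, $h=h_x$ or $h=t$, respectively. The principle shows that $t$ is an ancestor of neither $w$ nor $y$ in $G$. Taking $h=h_y$ shows that $y$ is not an ancestor of any demand or occurrence.

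The nodes $w$ and $y$ are adjacent in $\mathcal P_1$, since in $G_0$ the demand lists a spouse of $y$ that is also an ancestor of $y$. They are marginally independent in data set 2, so they are not adjacent in $S$. Neither has a parent in $L_1$, since that parent would be its neighbor in $\Gamma$. So they are not adjacent in $G$ either. By (F2), $G$ joins them by an inducing path with at least one interior node. By the previous paragraph, this path is into $y$ and its interior lies in $U$. Its interior therefore lies in $R_y$.

The node after $w$ on this path is a non-site adjacent to $w$ in $\mathcal P_1$. Any such node is a child of $w$ in the base graph. Indeed, an inducing path from $w$ in $G_0$ is out of $w$. If it has more than one edge, it ends at a node that has one of its ancestors as a spouse, and only sites have this property.

Hence $R_y$ contains a child of $w$ in the base graph. Applied to the demand that lists only $a_y$, this gives $a_y\in R_y$ for every site. The unlisted children of $w$ are nodes $a_z$ with $z\ne y$, and these lie outside $R_y$ by disjointness. So *every demand lists a node of $R_y$, where $y$ is its owner*.

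Select the occurrences that belong to $R_z$ for their clause site $z$. Every clause has a selected occurrence. No two opposite occurrences of a variable are selected, because one of them belongs to the set of the variable site. Making the selected literals true thus satisfies $\psi$.

Finally, suppose that $x_0$ and $z_0$ are adjacent in $S$. We have excluded $z_0\to x_0$. In data set 2, the clause demand of $z_0$ is marginally dependent on $x_0$ and independent of $z_0$, which excludes $x_0\to z_0$. So $x_0\leftrightarrow z_0$, the occurrence $x_0$ is selected, and $\varphi$ is satisfiable.

This proves hardness. In (a) and (b), $n$ is linear in the size of $\varphi$, and $c,k\le n$. Under the Exponential Time Hypothesis, 3-SAT has no algorithm subexponential in the size of the formula (Impagliazzo et al., 2001). This gives the last claim. ∎

Theorems 10 and 11(a) together classify the designs.

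**Corollary 12.** *Assume P ≠ NP and fix a design. The summary graph can be computed in polynomial time for every fixed degree bound if and only if one intervention target contains all the others. The unmeasured sets $L_i$ play no role in this condition.*

For example, an observational study with two single knock-outs gives a hard problem, even when every variable is measured. Adding the double knock-out makes it polynomial on sparse networks.

## 6. Conclusions and Future Work

The soundness and completeness guarantee of COmbINE can be attained without enumerating paths or calling a solver. The exponential cost is confined to the number of manipulated or unmeasured variables, the degree and the district size. Unless P = NP, none of the three can be dropped in general, and among fixed designs the last can be dropped exactly for the dominated ones.

Like the theorem they strengthen, our results assume correct PAGs and concern the independencies within each data set. We have not implemented SPLICE, and we do not claim that its exponent is optimal in $k$ and $d$. Natural next steps are to reduce this exponent, to handle conflicting test results, and to admit feedback cycles.

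## Appendix A.

### Proof of Proposition 1

(a) The new edge changes no ancestral set and destroys no walk. Suppose that a walk as in (F1) uses it, with $Z$ disjoint from $L$. Replace each use by the inducing path. This path stays in the ancestral set, has arrowheads at $x$ and $y$, and has no non-collider in $Z$. The result is a walk of the same kind in the original graph.

(b) The two MAGs have the same skeleton. Take an unshielded triple, or a path discriminating in both, and a set that separates its endpoints in $G$. The set separates them in $G'$ too. By (F4), the distinguished node has the same collider status in both MAGs, and so they are equivalent. ∎

### Proof of Lemma 2

Choose $A\ni a$ and $B\ni b$ with $\langle A,B\mid Z\rangle\in\mathcal J_i$ and with $U=A\cup B\cup Z$ maximal. If $U$ is not closed, $\mathcal P_i$ has an edge between some $x\notin U$ and some $y\in U$ with no arrowhead at $x$. Some MAG in the class then contains $x\to y$, and in it $\mathrm{An}(U\cup\{x\})=\mathrm{An}(U)$. After deleting $Z$ from the moral graph of this set, $x$ cannot be connected to both $A$ and $B$. By (F1), $x$ can be added to one of them, contradicting maximality. ∎

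### Proof of Lemma 3

(a) The new graph is acyclic and has no new separation. Fix $i$ and a statement $\langle a,b\mid Z\rangle$ of $\mathcal J_i$. Extend it by Lemma 2 to $\langle A,B\mid Z\rangle$ with closed union $U$. Let $U'$ be the set of ancestors of $U$ in $S^{I_i}$. Since $U$ is closed, $U'\cap O_i=U$. Thus $y\in U'$ implies $x\in U'$, and $U'$ remains ancestral when the edge is added.

As $\{x,y\}$ is common, there is an $i$-inducing path between $x$ and $y$. It is into $y$, because $y$ is not an ancestor of $x$. Suppose that a walk from $A$ to $B$ as in (F1) uses the new edge. Then $x\notin Z$, since the edge has a tail at $x$. Replacing each use by the inducing path gives such a walk in $S^{I_i}$, a contradiction. So the separation is retained.

(b) Otherwise Lemma 2 gives $\langle A,B\mid Z\rangle\in\mathcal J_i$ with $a\in A$, $x\in B$ and a closed union. The union contains $y$, since $y\le_i x$. The inducing path followed by $y\leftarrow x$ is then a walk forbidden by (F1). ∎

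### Proof of Lemma 4

Fix $i$. For $v\in I_i$, let $R_v$ be the set of descendants of $v$ in $S^{I_i}$. No edge of this graph is into $v$. So another measured node belongs to $R_v$ exactly when it is marginally dependent on $v$.

We claim that $x\in R_v$ and $x\Rightarrow y$ imply $y\in R_v$. Otherwise Lemma 2 gives $\langle A,B\mid\emptyset\rangle\in\mathcal J_i$ with $v\in A$, $y\in B$ and $x\in A\cup B$. This is impossible, as $x$ is marginally dependent on both $v$ and $y$.

Suppose that the walk visits $v\in I_i$, and follow it to its next visit to $I_i$, at $v'$. By the claim, it stays in $R_v$ until the last step. The last step is an edge of $S$, because arcs join regular nodes. So $S$ has a directed walk of positive length from $v$ to $v'$. Going around the closed walk produces a directed cycle in $S$, a contradiction.

The walk therefore avoids $I_i$. Consecutive measured nodes on it are joined by an arc or by a directed path of $S^{I_i}$, so they are related by $\le_i$. Since the walk is closed and $i$ was arbitrary, all its regular nodes are equivalent. ∎

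### Proof of Lemma 6

We modify a consistent $S$ in four steps. No step changes a pair inside $K$.

*Step 1: adding directed edges.* For a one-way pair $x\Rightarrow y$, Lemma 4 shows that $y$ is not an ancestor of $x$. For a reversible pair, at least one node is not an ancestor of the other. By Lemma 3(a) we can therefore add edges, one at a time, until every pair with an arc carries a directed edge. The districts do not change.

*Step 2: removing double edges between regular nodes.* Process the regular nodes $y$ in topological order. Let $R$ be the set of regular parents of $y$ joined to $y$ by a bi-directed path whose interior consists of regular parents of $y$. Make the following changes:

- delete every edge $r\leftrightarrow y$ with $r\in R$;
- add $a\to y$ for every parent $a$ of a node of $R$;
- add $a\leftrightarrow y$ for every spouse $a\notin R\cup\{y\}$ of a node of $R$.

No node of $R\cup\{y\}$ is ever manipulated, so ancestral relations are unchanged in $S$ and in each $S^{I_i}$. Fix $i$ and an ancestral set of $S^{I_i}$. If the set omits $y$, its induced subgraph is unchanged. Otherwise let $D\supseteq R$ be the old district of $y$ in that subgraph.

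The operation can only split $D$, and the families of the parts lie within the old family of $D$. Every node of $D\setminus R$ stays in the district of $y$. To see this, follow an old bi-directed path from it towards $y$, and stop just before the path enters $R\cup\{y\}$. The node reached is now a spouse of $y$. Moreover, all nodes of $R$ and all their parents are now parents of $y$. So the new district of $y$ has the same family as $D$ had, and the moral graph is unchanged. By (F1), the graph is still consistent.

It follows that any added directed edge between regular nodes follows an arc. By Step 1 and acyclicity, it was already present. So $y$ has the same regular parents as before, and by the choice of $R$ none of them is now a spouse of $y$. Processing a later node adds only edges into that node, which is not a parent of $y$. Hence (N2) holds when all nodes have been processed.

*Step 3: adding bi-directed edges.* Condition (N3) is vacuous unless the design is dominated. Suppose that $I_j$ contains all targets. Let $\{x,y\}$ be an incomparable pair with an endpoint outside $K_2$. Then $x,y\notin K_1$.

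The graph $S^{I_j}$ is a subgraph of every $S^{I_i}$, so an ancestral relation between $x$ and $y$ in it would give an arc. Thus there is none, and some $j$-inducing path $\pi$ between them is into both.

Fix $i$. If neither node is an ancestor of the other in $S^{I_i}$, then some $i$-inducing path between them is into both. Otherwise, say that $x$ is an ancestor of $y$ in $S^{I_i}$. Then so is every node of $\pi$. Suppose that $\pi$ has a non-collider in $O_i$, and let $u$ be the one nearest to $y$. Then $u\in L_j\subseteq K$, and the part of $\pi$ from $u$ to $y$ is $i$-inducing. This gives $y\in K_1$, a contradiction. Hence $\pi$ is itself $i$-inducing.

In every data set, then, some inducing path is into both $x$ and $y$. By Proposition 1(a) we may add $x\leftrightarrow y$. Repeating this gives (N3).

*Step 4: deleting distant edges at $K$.* Consider an edge between $u\in K$ and $p\notin K_2$. It is into $u$, because the children of $u$ lie in $K_1$. In every data set $u$ is manipulated or unmeasured, since otherwise $p\in K_1$.

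Where $u$ is manipulated, the edge is absent. Where $u$ is unmeasured, the edge can contribute to the latent projection only through a path that continues $u\to\dots\to q$, with unmeasured interior, to a measured node $q$. Then $q\in K_1$, and $p$ is adjacent to $q$ in $\Gamma$, contradicting $p\notin K_2$. So deleting the edge changes none of the latent projections. Repeating this gives (N1). ∎

### Proof of Lemma 7

(a) Start with $R=C$. Find a node $y\in R$ such that the pattern has no directed edge from $y$ to $R$, and such that (★) holds at $y$ when all free pairs between $R$ and $y$ are directed into $y$. Direct them so, delete $y$ from $R$, and repeat. If $R$ becomes empty, the result is a filling.

Suppose that some filling has the given pattern. For any nonempty $R$, the last node of $R$ in a topological order of that filling is eligible. Indeed, it would receive a subset of the incoming edges it has in that filling, and deleting incoming edges preserves (★). So the procedure cannot get stuck.

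(b) The restriction is a filling because consistent SMCMs satisfy (★). Let $S'$ be the graph after the replacement. A directed cycle of $S'$ consists of arcs and edges of $S$. By Lemma 4 it contains no one-way edge, so it lies inside one cluster, which is impossible. Thus $S'$ is a normal SMCM.

We use induction on the number of free pairs on which $S$ and $S'$ differ. Fix a topological order of $S$. Among the edges $x\to y$ of $S$ that are reversed in $S'$, choose one with $y$ earliest, and then with $x$ latest. We show that in $S$,
$$\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\},\qquad x\text{ and }y\text{ have the same spouses.}\tag{2}$$
Since $x,y\notin W$, all their neighbors are regular, and all incomparable pairs at them carry bi-directed edges. Since $x$ and $y$ are equivalent, the pairs $\{a,x\}$ and $\{a,y\}$ have corresponding arcs whenever both are common.

Let $a$ have an edge into $x$ in $S$. By the choice of $y$, this edge is also in $S'$. Property (★) for $y\to x$ in $S'$ shows that $\{a,y\}$ is common. If $a\leftrightarrow x$, this pair is incomparable, so $a\leftrightarrow y$. If $a\to x$, it carries a directed edge, which is $a\to y$ by acyclicity.

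Now let $a\ne x$ have an edge into $y$ in $S$. By (★) in $S$, the pair $\{a,x\}$ is common. If $a\leftrightarrow y$, then $a\leftrightarrow x$. If $a\to y$, then $a\to x$ or $x\to a$. In the latter case, the choice of $y$ and $x$ implies that $x\to a\to y$ is also in $S'$. It forms a cycle with $y\to x$, a contradiction. This proves (2).

By (2), reversing $x\to y$ creates no cycle, since another directed path from $x$ to $y$ would pass through a parent of $x$. Property (2) also holds in each $S^{I_i}$. We check that the reversal preserves the $m$-separations of this graph.

By (F1), any separation extends to a separation $\langle A,B\mid Z\rangle$ whose union $U$ is ancestral. Suppose that $x\in U$ and $y\notin U$. In the ancestral set $U\cup\{y\}$, the node $y$ lies in just one family. By (2), that family consists of $y$ and the family of the district of $x$ in $U$. So $y$ can be added to $A$ or to $B$. We may thus assume that $U$ contains both of $x,y$ or neither. By (2), such a set is still ancestral after the reversal and has the same moral graph. The separation is therefore retained, and the converse follows by symmetry.

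The reversal thus gives a consistent normal SMCM that differs from $S'$ on fewer pairs. This completes the induction. ∎

### Proof of Lemma 8

Take a consistent $S$ whose districts have at most $c$ nodes, and apply Step 1 of the proof of Lemma 6. Merge all districts that meet $K_1$ into one **group**, of size at most $c|K_1|$. Every other district is a group by itself. Call a node **tied** if it belongs to an incomparable pair.

*Two regular nodes joined by an $i$-inducing path into both lie in the same group.* If the path has no non-collider, it is bi-directed. Otherwise, start from either endpoint. Let $u$ be the first non-collider and $p$ the node before it. Then $u\in K$, the node $p$ lies in the district of that endpoint, and $p\leftrightarrow u$ or $p\leftarrow u$. In both cases the district meets $K_1$. So both endpoints lie in the merged group.

Let $T$ be a connected component of the reversible pairs, possibly a single node. Let $\{a,y\}$ be incomparable with $y\in T$. By Lemma 4, $a$ cannot be both an ancestor of a node of $T$ and a descendant of a node of $T$ in $S$. If it is not an ancestor of any, choose $i$ with $y\not\le_i a$. Otherwise choose $i$ with $a\not\le_i y$. In either case $S^{I_i}$ has no ancestral relation between $a$ and $T$. So every $i$-inducing path between $a$ and a node of $T$ is into both endpoints.

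Such a path exists for $y$. By repeated use of Lemma 3(b), one exists for every node that has a directed path to $y$ inside $T$. All these nodes therefore lie in the group of $a$, which is also the group of $y$.

Now take two tied nodes of $T$ and a shortest path of reversible pairs between them. Its directed edges form no collider, since (★) would then provide a reversible shortcut. So some node of the path has directed paths to both ends, and the two tied nodes lie in the same group.

It follows that, in each connected component of the reversible and incomparable pairs, all tied nodes lie in one group. A cluster is either one such component or the union of $K$ with at most $|K_2|$ of them. It thus has at most $c|K_1|+c|K_2|$ tied nodes. Adding $K_2$ gives the bound. ∎

### Proof of Lemma 9

Let $C$ be the cluster of $T_t$, and fix $i$. Let $G,G',G''$ be the latent projections onto $O_i$ of $S,S',S''$ after manipulating $I_i$. By (N1), manipulation and projection change edges only inside $C_0$, and they do so identically in the three graphs. In all three, bi-directed edges stay inside clusters, and no directed edge leads to an earlier layer. The graph $G''$ agrees with $G$ on $C$ and with $G'$ elsewhere.

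*Step 1: ancestral relations within a cluster.* We show that if two of these graphs agree on a cluster $C'$, they have the same ancestral relations among the nodes of $C'$.

Take a directed path between nodes of $C'$ in the first graph. The second graph has all its edges, except possibly those inside layers outside $C'\cup C_0$. A maximal stretch of the path inside such a layer $T$ is entered by a one-way edge from some node $y_0$. Let $y_0\to y_1\to\dots\to y_m$ be a shortest directed path in the first graph from $y_0$ to the end of the stretch, with $y_1,\dots,y_m\in T$.

No pair $\{y_{j-1},y_{j+1}\}$ is common. Otherwise it would have an arc, and hence a directed edge, which by acyclicity would shorten the path. The second graph contains $y_0\to y_1$. If it contains $y_{j-1}\to y_j$, then (★) excludes $y_{j+1}\to y_j$, so it contains $y_j\to y_{j+1}$. Every stretch can therefore be rerouted in the second graph.

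*Step 2: separations are retained.* Take a statement $\langle a,b\mid Z\rangle$ of $\mathcal J_i$ among $V_t\cap O_i$. Extend it by Lemma 2 and intersect the resulting sets with $V_t$. This gives $\langle A,B\mid Z\rangle\in\mathcal J_i$, with union $U$, say. Every directed edge of the three graphs is an edge of $G$ or follows an arc, so $U$ is ancestral in all of them.

By (F1), no family of $G[U]$ meets both $A$ and $B$. The same is then true of $G[U\cap V_{t-1}]$. As $U\cap V_{t-1}$ is ancestral, this expresses an $m$-separation among $V_{t-1}\cap O_i$. By assumption it also holds in $G'$, so no family of $G'[U\cap V_{t-1}]$ meets both $A$ and $B$.

A district of $G''[U]$ inside $C$ is a district of $G[U]$, with the same family. Since $U\setminus C\subseteq V_{t-1}$, every other district of $G''[U]$ is a district of $G'[U\cap V_{t-1}]$, with the same family. By (F1), the separation holds in $G''$.

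*Step 3: inseparable pairs are retained.* Let $p,q\in V_t\cap O_i$ be inseparable in $G[V_t\cap O_i]$. Name them so that the layer of $q$ is not earlier than that of $p$. Let $C'$ be the cluster of $q$. Consider an inducing path between them, with respect to $\emptyset$, in any of the three graphs.

If $p\in C'$, the path is into at least one endpoint, and its interior lies in the district of that endpoint. So the whole path lies in $C'$.

If $p\notin C'$, then the layer of $p$ is strictly earlier, and the path is into $q$. All its nodes except $p$ then lie in $C'$, and its first edge is a one-way edge out of $p$. Thus $p$ is an ancestor of $q$, and so is every interior node.

In both cases, Step 1 shows that the path is also inducing in any of the three graphs that has the same edges on $C'$. If $C'=C$, we transfer an inducing path from $G$ to $G''$. If $C'\ne C$, then $p,q\in V_{t-1}$. As $S'$ is consistent on this ancestral set, (F2) gives an inducing path in $G'$, and we transfer that one.

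By Steps 2 and 3 and Proposition 1(b), $G''$ and $G$ are Markov equivalent on $V_t\cap O_i$. Since $i$ was arbitrary, $S''$ is consistent on $V_t$. ∎
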